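\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Finite time stabilization of the sabra shell model]{Global finite time stabilization of the sabra shell model and a golden mean threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sabra shell model describes the turbulent cascade by one complex velocity for each wave number $k_0\lambda^n$. Its steady states are known to be locally exponentially stabilizable, by a controller whose dimension depends on the viscosity and on the decay rate. We fix the controlled shells in advance, as the first $m\ge2$, and assume that the interaction coefficient $c$ is not zero. If the force is carried by these shells, we prove that any steady state can be globally stabilized in every time $T>0$, by a sampled feedback, if and only if $\lambda^2>(1+\sqrt5)/2$. Thus for $\lambda=2$ and a force on the first two shells, two controlled shells suffice at every viscosity. For a general force and any $\lambda>1$, we treat steady states whose components of index $n\ge m$ do not vanish. They can be globally stabilized at any exponential rate, and in any finite time under a summability condition. Near them we also obtain a stationary linear feedback with an $H^\infty$ estimate.
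\end{abstract}

\maketitle

\section{Introduction}
Shell models replace the Fourier form of the Navier--Stokes equations by a chain of ordinary differential equations. They keep the viscous damping and a quadratic nonlinearity which conserves energy, but only neighbouring scales interact. They are therefore a natural place to ask how far the small scales of a flow can be governed by acting on the largest ones. We study this question for the sabra model of L'vov et al.\ \cite{Lvov}, whose well-posedness was established by Constantin, Levant and Titi \cite{CLT}.

\subsection{The shell model and the control problem}
Let $k_n=k_0\lambda^n$, where $k_0>0$ and $\lambda>1$. The controlled model is
\begin{equation}\label{model}
\frac{du_n}{dt}=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n+U_n
\end{equation}
for $n\geq1$, with $u_{-1}=u_0=0$. Here $\nu>0$, the real numbers $a,b,c$ satisfy $a+b+c=0$, the force $f$ is independent of time, and $U$ is the control. A common choice in simulations is $\lambda=2$, with a force on the first two shells.

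Control problems for \eqref{model} were introduced by Biswas and Dharmatti \cite{BD0}. The work closest to ours is their paper \cite{BD}, which adapts the method of Barbu and Triggiani \cite{BT}. Its main theorem stabilizes a steady state $u_e$ at a rate $\beta$, for initial data near $u_e$. It uses one actuator for each eigenvalue of the linearized operator with real part below $\beta$, and the actuators are built from adjoint eigenvectors. A local $H^\infty$ estimate is also given there.

More is known for other parabolic equations. If the actuators can be designed freely, local stabilization needs only as many as the largest geometric multiplicity of the eigenvalues to be moved \cite{BaT}. Huang, Huang, Liu and Zhuo \cite{HHLZ} recently obtained a semiglobal exponential result of this kind for the Navier--Stokes equations at rest. Global exponential stabilization by sufficiently many modes is studied in \cite{AT}. Forces in a fixed finite dimensional space give approximate controllability \cite{AS,GHM,BDP}. Finite time stabilization has been proved for the heat equation \cite{CN}, globally for the Burgers equation \cite{CX}, and locally for the two dimensional Navier--Stokes equations \cite{X}. Those three papers use boundary or localized controls, which act directly on arbitrarily high frequencies. We know of no finite time result for shell models.

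In this paper the control acts only on the first $m\geq 2$ shells, and $c\ne0$. We write $\Phi=(1+\sqrt5)/2$ and prove the following.
\begin{enumerate}
\item Let $f$ be carried by the first $m$ shells and let $\lambda^2>\Phi$. For every $\nu>0$, every steady state $u_e$ and every $T>0$, there is a feedback which makes $u_e$ stable and brings every initial state exactly to $u_e$ at time $T$. The same holds for any square summable $f$ and any $\lambda>1$, if the components $u_{e,n}$, $n\ge m$, are nonzero and not too small (Theorem \ref{main}).
\item If $f$ is finitely supported and $\lambda^2\le\Phi$, this conclusion fails for every finite number of controlled shells (Theorem \ref{sharp}).
\item If $u_{e,n}\neq0$ for $n\ge m$, then for every $\lambda>1$ any exponential rate can be achieved globally (Theorem \ref{expo}). Locally it can be achieved by a stationary linear feedback which satisfies an $H^\infty$ estimate (Theorem \ref{robust}).
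\end{enumerate}
The global feedback laws are sampled: the state is measured at prescribed times and determines the control until the next measurement. We do not claim that they depend continuously on the state.

Statement (1) includes $u_e=0$, where the linearized equation is diagonal and the control has no effect on the shells $n>m$. The threshold comes from a competition between two rates. A signal from the first shells reaches shell $n$ through the products $u_{n-1}u_{n-2}$, so it arrives with a size of about $\exp(-C\Phi^n)$. In time $t$, viscosity reduces what has to be cancelled there by the factor $\exp(-\nu k_0^2\lambda^{2n}t)$. The first of these laws is known from the study of the dissipation range \cite{SKL,Lvov,CLT}.

Several ideas in the proof are borrowed. We use Coron's return method \cite{C}, and we remove fictitious controls algebraically, as Coron and Lissy do in \cite{CL}. The iteration over frequencies follows Lebeau and Robbiano \cite{LR}, in the form used for stabilization in \cite{CN,X}. Large data are treated by the saturation method of Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM}. The main new ingredient is a return trajectory whose cost is controlled in terms of the number of shells (Lemma \ref{loop}), accurately enough to reach the threshold.

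Section 2 fixes the notation and gives a comparison estimate. Section 3 treats in turn the steady states, the linearized system, the nonlinear system and the sharpness of the threshold. Section 4 is devoted to stationary feedback and robustness.

\section{Functional setting}
Let $H=\ell^2(\mathbb C)$, with norm $|\cdot|$, scalar product $(\cdot,\cdot)$ and canonical basis $(e_n)$. We denote by $H_N$ the complex span of $e_1,\dots,e_N$ and by $P_N$ the orthogonal projection onto it. Put $Ae_n=k_n^2e_n$ and $d_n=\nu k_n^2$. The space $V=D(A^{1/2})$ has norm $\|u\|=|A^{1/2}u|$ and dual $V'$. Setting
\[
B(u)_n=ick_{n-1}u_{n-1}u_{n-2}-ibk_nu_{n+1}u_{n-1}^*-iak_{n+1}u_{n+2}u_{n+1}^*,
\]
we write \eqref{model} as
\begin{equation}\label{eq}
u'+\nu Au+B(u)=f+U,\qquad u(0)=u^0.
\end{equation}
We have $B(y+v)=B(y)+B'(y)v+B(v)$, where the real linear operator $B'(y)$ is given by
\begin{equation}\label{Bprime}
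\begin{split}
(B'(y)v)_n={}&ick_{n-1}(y_{n-1}v_{n-2}+y_{n-2}v_{n-1})-ibk_n(y_{n+1}v_{n-1}^*+y_{n-1}^*v_{n+1})\\
&-iak_{n+1}(y_{n+2}v_{n+1}^*+y_{n+1}^*v_{n+2}).
\end{split}
\end{equation}
Note that $2B(v)=B'(v)v$. These formulas and $a+b+c=0$ give
\begin{equation}\label{Bbounds}
\|B'(y)v\|_{V'}\le C|y||v|,\qquad |B'(y)v|\le C\|y\||v|,\qquad \Re(B(v),v)=0\quad(v\in V).
\end{equation}

\begin{thm}[{\cite[Theorems 2 and 3]{CLT}}]\label{wp}
If $u^0\in H$ and $f+U\in L^2(0,T;V')$, then \eqref{eq} has a unique solution $u\in C([0,T];H)\cap L^2(0,T;V)$ with $u'\in L^2(0,T;V')$. The map $u^0\mapsto u$ is continuous from $H$ to $C([0,T];H)$.
\end{thm}

\begin{lem}\label{compare}
Let $y\in L^\infty(0,T;H)$, $r_1\in L^2(0,T;H)$, $r_2\in L^2(0,T;V')$ and $\kappa\in\{0,1\}$. If $v\in C([0,T];H)\cap L^2(0,T;V)$ solves $v'+\nu Av+B'(y)v+\kappa B(v)=r_1+r_2$, then
\[
\sup_{[0,T]}|v|\le C\exp\Big(C\int_0^T|y|^2\d t\Big)\big(|v(0)|+\|r_1\|_{L^1(0,T;H)}+\|r_2\|_{L^2(0,T;V')}\big),
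\]
where $C$ depends only on $\nu,k_0,\lambda,a,b,c$.
\end{lem}
\begin{proof}
By \eqref{Bbounds} and Young's inequality,
\[
\frac{d}{dt}|v|^2\le C|y|^2|v|^2+C\|r_2\|_{V'}^2+2|r_1|\sup_{[0,T]}|v|.
\]
Apply Gronwall's lemma and absorb the supremum.
\end{proof}

We call $y'+\nu Ay+B(y)-f-U$ the \emph{residual} of a function $y$. If $u$ solves \eqref{eq}, the lemma applies to $v=u-y$, with $\kappa=1$ and with $-(r_1+r_2)$ equal to the residual.

\section{Internal stabilization}
The following is in force from now on.
\begin{assum}
We have $c\ne0$, $m\ge2$ and $f\in H$, and $u_e\in V$ is a solution of
\begin{equation}\label{steady}
\nu Au_e+B(u_e)=f.
\end{equation}
\end{assum}
Such a solution exists for every $f$; see \cite[Section 3]{BD}. Constants $C$ may depend on the parameters of the model, on $m$ and on $u_e$. Any other dependence is indicated.

A \emph{sampled feedback of period $T$} consists of times $0=t_0<t_1<\cdots$, which end at $T$ or increase to $T$, and of Borel maps $\mathcal K_j:H\to L^2(t_j,t_{j+1};H_m)$ with $\mathcal K_j(u_e)=0$. We require that, in the $L^\infty$ norm, $\mathcal K_0$ be bounded on bounded sets and the $\mathcal K_j$, $j\geq1$, be uniformly bounded on $H$. The control is
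\[
U(t)=\mathcal K_j(u(t_j))(t),\qquad t_j\le t<t_{j+1},
\]
and this rule is repeated with period $T$. The resulting control is bounded on each period. By Theorem \ref{wp}, the closed loop system has a unique solution $u\in C([0,\infty);H)$. Our main result is the following.

\begin{thm}\label{main}
Assume one of the following:
\begin{itemize}
\item[(a)] $f\in H_m$ and $\lambda^2>\Phi$;
\item[(b)] $u_{e,n}\ne0$ for all $n\ge m$, and $\sum_{n\ge m}k_n^{-2}\log^+(1/|u_{e,n}|)<\infty$.
\end{itemize}
Then for every $T>0$ there is a sampled feedback of period $T$, with values in $H_m$, such that
\begin{equation}\label{settle}
u(t)=u_e\qquad\text{for all }t\ge T\text{ and all }u^0\in H,
\end{equation}
and
\begin{equation}\label{stable}
\|u-u_e\|_{L^\infty(0,\infty;H)}+\|U\|_{L^\infty(0,\infty;H)}\to0\qquad\text{as }|u^0-u_e|\to0.
\end{equation}
\end{thm}

The proof is completed in Section \ref{nonlin}. We begin with the structure of the steady states.

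\begin{lem}\label{dich}
Let $f\in H_m$. Then either
\begin{equation}\label{deg}
u_e\in H_m\quad\text{and}\quad u_{e,m-1}u_{e,m}=0,
\end{equation}
or $|u_{e,n}|\ge\exp(-C\Phi^n)$ for all $n\ge m$. In both cases there is $\kappa_0>0$ such that $|u_{e,n}|\le\exp(-\kappa_0\Phi^n)$ for large $n$.
\end{lem}
\begin{proof}
Put $\xi_n=|u_{e,n}|$, $X_n=|(I-P_n)u_e|$ and $\Pi_j=k_j\Im(u_{e,j+1}u_{e,j}^*u_{e,j-1}^*)$. Then
\[
\Re(B(u_e)_ju_{e,j}^*)=a\Pi_{j+1}+b\Pi_j+c\Pi_{j-1}.
\]
For $n\ge m$, we test \eqref{steady} with $(I-P_n)u_e$ and get
\[
d_{n+1}X_n^2\le|c\Pi_n-a\Pi_{n+1}|\le Ck_n\xi_n\xi_{n+1}.
\]
Therefore
\begin{equation}\label{tail}
\xi_{n+1}\le X_n\le C\xi_n/k_n,\qquad n\ge m.
\end{equation}
For $n>m$, the terms with $a$ and $b$ in the $n$th equation of \eqref{steady} are thus bounded by $C\xi_n$. Hence
\begin{equation}\label{twosided}
(d_n-C)\xi_n\le|c|k_{n-1}\xi_{n-1}\xi_{n-2}\le(d_n+C)\xi_n,\qquad n>m.
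\end{equation}

If $\xi_{m+1}=0$, then \eqref{tail} and \eqref{twosided} with $n=m+1$ give \eqref{deg}. Otherwise $\xi_m>0$ by \eqref{tail}, and $\xi_n>0$ for all $n\geq m$ by \eqref{twosided}. The numbers $x_n=\log^+(1/\xi_n)$ then satisfy $x_n\le x_{n-1}+x_{n-2}+Cn$ for $n\ge m+2$. Since $\Phi^2=\Phi+1$ and $\sum n\Phi^{-n}<\infty$, we obtain $x_n\le C\Phi^n$.

Finally, for large $n$ we have $\xi_n\le 1/e$ and, by \eqref{twosided}, $\xi_n\le\xi_{n-1}\xi_{n-2}$. This gives the upper bound.
\end{proof}

\subsection{The linearized system}
We show that, along a reference path with nonvanishing components, a control on $N$ shells can be exchanged for a control on $m$ shells. For $N\ge2$ and $0<\rho\le1$, let
\[
\theta(t)=\theta_0\,(1-4t^2/\rho^2)^N\quad\text{on }I=[-\rho/2,\rho/2],\qquad \theta=0\quad\text{on }\mathbb R\setminus I,
\]
where $\theta_0$ is chosen so that $\int\theta=1$. For a holomorphic function $h$ we put $h^*(t)=\overline{h(\bar t)}$. This function is holomorphic, and on the real axis it is the complex conjugate of $h$.

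\begin{lem}\label{alg}
Let $y_n$, $n\ge1$, be holomorphic on $D=\{|t|<\rho\}$, with $|y_n|\le 3(1+|u_e|)$. Suppose that $|y_n|\ge\mu_n$ on $D$ for $m\le n<N$, where $0<\mu_n\le1$. Then for every $z\in H_N$ there are a Lipschitz function $\psi:\mathbb R\to H_N$ and a bounded function $W:\mathbb R\to H_m$, both zero outside $I$ and real linear in $z$, such that
\begin{equation}\label{algeq}
\psi'+\nu A\psi+B'(y)\psi=\theta z-W\quad\text{on }I,
\end{equation}
and
\begin{equation}\label{K}
|\psi|+|W|\le K|z|,\qquad K=\big(C_0(N/\rho+k_N^2)\big)^N\prod_{m\le n<N}\mu_n^{-1}.
\end{equation}
The constant $C_0\ge2$ does not depend on $N$, $\rho$, $y$ or the $\mu_n$.
\end{lem}
\begin{proof}
We work on $D$ with the polynomial that defines $\theta$. Since $\theta_0\le(2/\rho)(4/3)^N$, it is bounded there by $2\cdot7^N/\rho$.

Set $\psi_n=0$ for $n\ge N-1$ and for $n\le m-2$. By \eqref{Bprime}, the components $n>N$ of $\psi'+\nu A\psi+B'(y)\psi$ vanish. For $m<n\le N$, the $n$th component of \eqref{algeq} reads
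\[
ick_{n-1}y_{n-1}\psi_{n-2}=\theta z_n-\psi_n'-d_n\psi_n-E_n.
\]
Here $E_n$ is a combination of $\psi_{n-1},\psi_{n-1}^*,\psi_{n+1},\psi_{n+1}^*,\psi_{n+2}$, with holomorphic coefficients bounded by $Ck_n$. We use these equations for $n=N,N-1,\dots,m+1$ to define $\psi_{N-2},\dots,\psi_{m-1}$. There are at most $N-2$ steps, and none if $N\le m$. We then put
\[
W=P_m\big(\theta z-\psi'-\nu A\psi-B'(y)\psi\big),
\]
so that \eqref{algeq} holds.

Each step uses one derivative, and $\theta$ has zeros of order $N$ at $\pm\rho/2$. Hence $\psi(\pm\rho/2)=0$, and the extension of $\psi|_I$ by zero is Lipschitz.

We estimate the function found at the $j$th step on the disc of radius $\rho(1-j/(2N))$. By Cauchy's inequality, the step which uses equation $n$ multiplies the previous bound by at most $C(N/\rho+k_N^2)/\mu_{n-1}$. The last disc has radius at least $\rho/2+\rho/N$, so the estimate of $W$ on $I$ costs one more factor $C(N/\rho+k_N^2)$. Both $\psi$ and $W$ have at most $N$ nonzero components, and \eqref{K} follows.
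\end{proof}

\subsection{The nonlinear system}\label{nonlin}
If \eqref{deg} holds, we cannot take $y=u_e$ in Lemma \ref{alg} for large $N$. We use instead an approximate trajectory which leaves $u_e$, excites the first $N$ shells and returns. Put
\[
\tau_N=2/d_N .
\]

\begin{lem}\label{loop}
Let $f\in H_m$ and assume \eqref{deg}. The following holds for every sufficiently large constant $C_*$. Let $N\ge m$ satisfy $\tau=\tau_N\le1$, and let
\[
0<\eta\le\exp(-C_*N\Phi^N),\qquad\omega=\eta^{-1/(22\Phi^N)},\qquad J=[-\tau/2,\tau/2].
\]
Then there are a Lipschitz function $y:J\to H_{N+m+9}$ and a bounded function $\bar U:J\to H_m$ such that
\begin{itemize}
\item[(i)] $y(\pm\tau/2)=u_e$, and $|y-u_e|+|\bar U|\le\omega^{-1/4}$ on $J$;
\item[(ii)] $|y'+\nu Ay+B(y)-f-\bar U|\le\eta$ almost everywhere on $J$;
\item[(iii)] $1/\omega\le\tau/4$, and the $y_n$ extend holomorphically to $\{|t|<1/\omega\}$. There $|y_n|\le3(1+|u_e|)$ for all $n$, and $|y_n|\ge\omega^{-5\Phi^n}$ for $m\le n<N$.
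\end{itemize}
\end{lem}
\begin{proof}
Put
\[
M=N+m+9,\quad L=\log(1/\eta),\quad\Lambda=32L/\tau^2,\quad\sigma=\omega^{-1/8},\quad R=1+|u_e|.
\]
Call a quantity \emph{moderate} if it is at most $C^ML$. Examples are $2^M$, $k_{M+1}^2$, $1/\tau$ and $\Phi^M\Lambda$. With $x=L/(176\Phi^N)\ge C_*N/176$, we have
\[
C^ML=176\,C^{N+m+9}\Phi^Nx\le e^{x/2}x\le e^x=\omega^{1/8}
\]
once $C_*$ is large in terms of $C$. Only finitely many such constants $C$ occur below. We may therefore bound every moderate quantity by $\omega^{1/8}$.

\emph{Step 1: weights and amplitudes.} For $j\in\{m-1,m\}$, set $(p_j,\alpha_j)=(0,u_{e,j})$ if $u_{e,j}\neq0$, and $(p_j,\alpha_j)=(1,\omega^{-2})$ otherwise. For $m<n\le M$, set
\begin{equation}\label{alpha}
p_n=p_{n-1}+p_{n-2},\qquad\gamma_n=-\frac{ck_{n-1}}{p_n\omega},\qquad\alpha_n=\gamma_n\alpha_{n-1}\alpha_{n-2}.
\end{equation}
By \eqref{deg}, at most one of $p_{m-1},p_m$ is zero. Hence $\max(1,\Phi^{n-m-2})\le p_n\le\Phi^n$ for $n>m$. In particular $p_M\ge\Phi^{N+7}\geq22\Phi^N$, so that
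\begin{equation}\label{pM}
\omega^{-p_M}\le\eta.
\end{equation}
Since $\omega^{-2}\le|\gamma_n|\le1/R$, induction gives
\begin{equation}\label{alphabound}
|\alpha_n|\le\omega^{-2p_n}\quad\text{if }p_n\ge1,\qquad\qquad|\alpha_n|\ge\omega^{-4\Phi^n}\quad\text{for }m-1\le n\le M.
\end{equation}
For the lower bound, note that $l_n=2+\log(1/|\alpha_n|)/\log\omega$ satisfies $l_{m-1},l_m\le4$ and $l_n\le l_{n-1}+l_{n-2}$.

\emph{Step 2: an exact solution of the equations $m<n\le M$.} Let $g(t)=i\omega t-\Lambda t^2$. We look for $v$ of the form
\[
v_n=\alpha_n\exp(p_ng+h_n)\qquad(m-1\le n\le M),
\]
with $v_n=u_{e,n}$ for $n<m-1$ and $v_n=0$ for $n>M$. By \eqref{alpha}, for $m<n\le M$,
\begin{equation}\label{exact}
v_n'+d_nv_n+B(v)_n=ip_n\omega v_n\big(1+r_n-e^{h_{n-1}+h_{n-2}-h_n}\big),
\end{equation}
where
\[
r_n=\frac1{ip_n\omega}\Big(-2p_n\Lambda t+h_n'+d_n-iak_{n+1}\frac{v_{n+2}v_{n+1}^*}{v_n}-ibk_n\frac{v_{n+1}v_{n-1}^*}{v_n}\Big).
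\]
The function $r_n$ involves only the $h_j$ with $j\ge n-1$. We set $h_M=h_{M-1}=0$ and
\begin{equation}\label{hrec}
h_{n-2}=h_n-h_{n-1}+\log(1+r_n),\qquad n=M,M-1,\dots,m+1,
\end{equation}
which makes \eqref{exact} vanish.

We claim that $h_n$ is well defined and holomorphic on
\[
G_n=\{t\in\mathbb C:\operatorname{dist}(t,J)<\sigma(M+n)/(2M)\},
\]
and that $|h_n|\le2^{M-n}\omega^{-3/4}$ there. Note that this bound is at most $\omega^{-5/8}\le1$. Suppose that the claim holds for all indices $\ge n-1$, and let $t\in G_{n-2}$. Since $g+g^*=-2\Lambda t^2$, each quotient in $r_n$ is either zero or given by
\begin{align*}
\frac{v_{n+2}v_{n+1}^*}{v_n}&=\gamma_{n+2}|\alpha_{n+1}|^2\exp(-2p_{n+1}\Lambda t^2+h_{n+2}+h_{n+1}^*-h_n),\\
\frac{v_{n+1}v_{n-1}^*}{v_n}&=\gamma_{n+1}|\alpha_{n-1}|^2\exp(-2p_{n-1}\Lambda t^2+h_{n+1}+h_{n-1}^*-h_n).
\end{align*}
We have $\Re(-t^2)\le\sigma^2$ and $p_M\Lambda\sigma^2\le1$, so both are bounded by $e^5R^2$. Moreover $|t|\le2$, and $|h_n'|\le M/\sigma$ by Cauchy's inequality. Hence
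\[
2|r_n|\le\frac{2(4\Lambda+M+d_M+Ck_{M+1})}{\sigma\omega}\le\omega^{-3/4},
\]
because the numerator is moderate. Thus $|\log(1+r_n)|\le\omega^{-3/4}$ for the principal branch, and \eqref{hrec} gives the claim for $n-2$.

One more use of Cauchy's inequality gives $|h_n'|\le2\omega^{-1/2}$ on $J$. With \eqref{alphabound}, we obtain on $J$
\begin{equation}\label{vsize}
\begin{aligned}
|v_n|+|v_n'|&\le C\omega^{-1}e^{-\Lambda t^2}&&\text{if }p_n\ge1,\\
|v_n-u_{e,n}|+|v_n'|&\le C\omega^{-1/2}&&\text{if }p_n=0.
\end{aligned}
\end{equation}

\emph{Step 3: cutting off.} Let $\chi$ equal $1$ for $|t|\le\tau/4$, vanish at $\pm\tau/2$, and be affine in between. Define
\[
y=u_e+\chi(v-u_e),\qquad\bar U=P_m\big(y'+\nu A(y-u_e)+B(y)-B(u_e)\big).
\]
Recall that $u_{e,n}=0$ whenever $p_n\geq1$. By \eqref{vsize},
\[
|y-u_e|+|\bar U|\le CM\tau^{-1}\omega^{-1/2}\le\omega^{-3/8},
\]
which proves (i).

The residual in (ii) is $\bar r=(I-P_m)(y'+\nu Ay+B(y))$. For $|t|<\tau/4$ we have $y=v$, so that $\bar r=ick_Mv_Mv_{M-1}e_{M+1}$. By \eqref{alphabound} and \eqref{pM},
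\[
|\bar r|\le Ck_M\omega^{-2p_M}\le\omega^{-p_M}\le\eta.
\]
For $|t|>\tau/4$ we have $e^{-\Lambda t^2}\le\eta^2$. Every nonzero term of $\bar r$ contains a factor $y_j$ or $y_j'$ with $p_j\ge1$. For the product $y_my_{m-1}$, this is where \eqref{deg} is used. Hence $|\bar r|\le CM(\tau^{-1}+k_{M+1}^2)\omega^{-1}\eta^2\le\eta$, and (ii) follows.

Finally, the disc $\{|t|<1/\omega\}$ lies in every $G_n$, and $y=v$ on its real diameter. On this disc $|g|\le2$, so
\[
e^{-2p_n-1}|\alpha_n|\le|v_n|\le e^{2p_n+1}|\alpha_n|.
\]
Since $\omega\ge e^3$, (iii) follows from \eqref{alphabound}.
\end{proof}

We can now halve the distance to $u_e$ in the time $\tau_N$. We distinguish two cases, and in each we define a radius $\eta_N\le1$ and an increasing function $\varepsilon_N$.
\begin{itemize}
\item[I.] Suppose that $u_{e,n}\ne0$ for $m\le n<N$. Let $K_N$ be the constant in \eqref{K} for $\rho=\tau_N$ and $\mu_n=\min(1,|u_{e,n}|)$. Put
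\[
\eta_N=K_N^{-2},\qquad\varepsilon_N(\eta)=K_N\eta.
\]
\item[II.] Suppose that $f\in H_m$, that \eqref{deg} holds and that $N\ge m$. With $C_*$ a fixed large constant, put
\[
\eta_N=\exp(-C_*N\Phi^N),\qquad\varepsilon_N(\eta)=\eta^{1/(88\Phi^N)}.
\]
\end{itemize}

\begin{prop}\label{step}
There is $N_0$, depending only on $|u_e|$ and on the parameters of the model, with the following property. Let $N\ge N_0$, assume I or II, and let $\eta=|u^0-u_e|\le\eta_N$. Then there is a control $U$ with values in $H_m$, which is a Borel function of $u^0$, such that
\begin{equation}\label{halve}
|u(\tau_N)-u_e|\le\eta/2,\qquad|u-u_e|+|U|\le4\varepsilon_N(\eta)\quad\text{on }[0,\tau_N].
\end{equation}
In case I the same estimates hold for the equation linearized at $u_e$, with no restriction on $\eta$.
\end{prop}
\begin{proof}
If $\eta=0$, take $U=0$. Let $\eta>0$. We take $N_0\ge2$ so large that $\tau=\tau_N\le1$, and we translate the time interval to $J=[-\tau/2,\tau/2]$.

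In case I, put $y=u_e$, $\bar U=0$ and $\rho=\tau$. In case II, take $y$ and $\bar U$ from Lemma \ref{loop} and put $\rho=1/\omega$. In both cases Lemma \ref{alg} applies, with
\begin{equation}\label{Keta}
K\le\eta^{-1/2}.
\end{equation}
In case I this follows from the definition of $\eta_N$. In case II we have $C_0(N\omega+k_N^2)\le\omega^2$ for large $C_*$. Since $N\le\Phi^N$ and $5\sum_{n<N}\Phi^n\le9\Phi^N$, we get $K\le\omega^{11\Phi^N}=\eta^{-1/2}$.

Let $v^0=u^0-u_e$, and define $z\in H_N$ by
\[
z_n=-v^0_n\Big(\int_Je^{d_n(s+\tau/2)}\theta(s)\d s\Big)^{-1},\qquad n\le N.
\]
Then $|z|\le\eta$. Let $x$ solve $x'+\nu Ax=\theta z$ with $x(-\tau/2)=v^0$. Since $\theta\ge0$, Duhamel's formula gives $|x_n(t)|\le e^{-d_n(t+\tau/2)}|v_n^0|$ for all $n$. It also gives $P_Nx(\tau/2)=0$. Hence
\[
|x|\le\eta\quad\text{on }J,\qquad|x(\tau/2)|\le e^{-2}\eta.
\]

Take $\psi$ and $W$ from Lemma \ref{alg}, and put
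\[
\tilde u=y+x-\psi,\qquad U=\bar U+W.
\]
Then $\tilde u(-\tau/2)=u^0$ and $\tilde u(\tau/2)=u_e+x(\tau/2)$. By \eqref{algeq}, the residual of $\tilde u$ equals
\[
\big(y'+\nu Ay+B(y)-f-\bar U\big)+B'(y)x+B(x-\psi).
\]
By \eqref{Keta}, $|\psi|\le\eta^{1/2}$. So $|\tilde u|\le|u_e|+3$, and by \eqref{Bbounds} the residual is bounded in $V'$ by $C\eta$. Lemma \ref{compare} yields
\[
\sup_J|u-\tilde u|\le C\tau^{1/2}\eta,
\]
where $C$ depends only on $|u_e|$ and the parameters of the model. Choose $N_0$ so that $C\tau_{N_0}^{1/2}\le1/4$. Then $|u(\tau/2)-u_e|\le(e^{-2}+1/4)\eta\le\eta/2$, and
\[
|u-u_e|+|U|\le|y-u_e|+|\bar U|+(2+K)\eta\le4\varepsilon_N(\eta).
\]
The formulas for $U$ depend continuously on $u^0\neq u_e$, with values in $L^2$.

For the linearized equation in case I, the residual of $x-\psi$ is just $B'(u_e)x$. We conclude in the same way, using Lemma \ref{compare} with $\kappa=0$.
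\end{proof}

The next lemma brings large data into the range of Proposition \ref{step}. Its proof adapts the argument of \cite{AS,GHM}.

\begin{lem}\label{global}
Let $T,\varepsilon>0$. There is a Borel map $\mathcal G:H\to L^\infty(0,T;H_m)$, taking finitely many values on each bounded set, such that the solution of \eqref{eq} with $U=\mathcal G(u^0)$ satisfies $|u(T)-u_e|<\varepsilon$.
\end{lem}
\begin{proof}
Let $\mathcal S$ be the set of $\zeta\in H$ with the following property: for all $u^0\in H$ and $\varepsilon'>0$, there are $t\in(0,\varepsilon')$ and a bounded control with values in $H_m$ such that $|u(t)-u^0-\zeta|<\varepsilon'$. This set is closed. By continuous dependence on the initial state, such approximate moves can be concatenated, their accuracies being chosen from the last to the first. In particular $\mathcal S+\mathcal S\subset\mathcal S$. We show that $\mathcal S=H$.

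Let $\zeta\in H_m$, and take $U=\zeta/\delta$ on $(0,\delta)$. The residual of $e^{-\nu tA}u^0+t\zeta/\delta$ is bounded in $V'$, uniformly in $\delta$. By Lemma \ref{compare}, $u(\delta)\to u^0+\zeta$ as $\delta\to0$. Thus $H_m\subset\mathcal S$.

Suppose that $H_n\subset\mathcal S$ for some $n\ge m$, and let $\zeta\in H_n$. Let $u^\delta$ be the uncontrolled solution starting from $u^0+\delta^{-1/2}\zeta$. On $(0,\delta)$ we compare it with $y=\delta^{-1/2}\zeta+q$, where $q=e^{-\nu tA}u^0-(t/\delta)B(\zeta)$. The residual of $y$ is
\[
\delta^{-1/2}\big(\nu A\zeta+B'(\zeta)q\big)+\big(B(q)-(t/\delta)\nu AB(\zeta)-f\big).
\]
The first part is $O(\delta^{1/2})$ in $L^1(0,\delta;H)$, and the second is $O(\delta^{1/2})$ in $L^2(0,\delta;V')$. Moreover $\int_0^\delta|y|^2\d t$ stays bounded. By Lemma \ref{compare},
\[
u^\delta(\delta)-\delta^{-1/2}\zeta\to u^0-B(\zeta)\qquad\text{as }\delta\to0.
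\]
Fix a small $\delta$, move by $\delta^{-1/2}\zeta$, wait for a time $\delta$, and move by $-\delta^{-1/2}\zeta$. This shows that $-B(\zeta)\in\mathcal S$. For $\zeta=\alpha e_{n-1}+e_n$ with $\alpha\in\mathbb C$, we have $B(\zeta)\in ick_n\alpha e_{n+1}+H_n$. Since $c\neq0$, it follows that $H_{n+1}\subset\mathcal S$. Hence $\mathcal S=H$.

Any state can therefore be steered to within $\varepsilon$ of $u_e$ in the time $T/2$: we move quickly to a point very close to $u_e$ and then switch the control off. The same control works on an open neighbourhood of that state. Choose a countable cover $O_1,O_2,\dots$ of $H$ by such neighbourhoods. Let $\mathcal G(u^0)$ be zero on $(0,T/2)$. On $(T/2,T)$, let it be the control attached to the first $O_j$ which contains $u(T/2)$.

For $u^0$ in a bounded set, the energy inequality and Duhamel's formula give $|u_n(T/2)|\le C'(e^{-d_nT/2}+k_n^{-1})$, with $C'$ depending on the set and on $T$. These states lie in a compact subset of $H$, so only finitely many $j$ occur.
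\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\ell_N=\log(1/\eta_N)$. Under (b), case I holds for every $N\ge N_0$, and
\[
\ell_N\le CN^2+2\sum_{m\le n<N}\log^+(1/|u_{e,n}|),\qquad\varepsilon_N(\eta_N)=K_N^{-1}\le2^{-N}.
\]
Under (a), Lemma \ref{dich} shows that either (b) or \eqref{deg} holds. In the second event we use case II, where
\[
\ell_N=C_*N\Phi^N,\qquad\varepsilon_N(\eta_N)=e^{-C_*N/88}.
\]
Let $j_N=\lceil2\ell_{N+1}\rceil$. Since $\tau_N$ is a constant multiple of $\lambda^{-2N}$, in all cases
\begin{equation}\label{sum}
\sum_Nj_N\tau_N<\infty,\qquad\varepsilon_N(\eta_N)\to0.
\end{equation}

Choose $N_1\ge\max(N_0,m)$ such that $t_1=T-\sum_{N\ge N_1}j_N\tau_N$ is positive. Divide $[t_1,T)$ into consecutive blocks, indexed by $N\ge N_1$. Block $N$ consists of $j_N$ sampling intervals of length $\tau_N$. The feedback is defined as follows.
\begin{itemize}
\item On $[0,t_1)$, take $U=0$ if the uncontrolled solution from $u^0$ satisfies $|u(t_1)-u_e|<\eta_{N_1}$. Otherwise use Lemma \ref{global} on $[0,t_1]$, with $\varepsilon=\eta_{N_1}$.
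\item On an interval of block $N$, use Proposition \ref{step} if the sampled state is within $\eta_N$ of $u_e$. Otherwise take $U=0$.
\end{itemize}
By \eqref{halve} and \eqref{sum}, this is a sampled feedback.

Every solution is within $\eta_{N_1}$ of $u_e$ at time $t_1$. Suppose that it is within $\eta_N$ at the start of block $N$. The distance is then at least halved on each interval of the block, so at the end it is at most $2^{-j_N}\le\eta_{N+1}$. By induction,
\begin{equation}\label{block}
|u-u_e|+|U|\le4\varepsilon_N\big(\min\{\eta_N,|u(t_1)-u_e|\}\big)\qquad\text{on block }N.
\end{equation}
Letting $N\to\infty$ gives $u(T)=u_e$. The control vanishes from then on, which proves \eqref{settle}.

If $u^0$ is close to $u_e$, then $U=0$ on $[0,t_1)$, and $\sup_{[0,t_1]}|u-u_e|\to0$ as $u^0\to u_e$. So the right side of \eqref{block} tends to zero for each fixed $N$. By \eqref{sum}, it is uniformly small for large $N$. This proves \eqref{stable}.
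\end{proof}

Keeping $N$ fixed gives exponential stabilization, with no condition on $\lambda$.

\begin{thm}\label{expo}
Let $\beta>0$, and choose $N\ge N_0$ with $\beta\tau_N<\log2$. Suppose that
\begin{equation}\label{nz}
u_{e,n}\ne0\qquad\text{for }m\le n<N.
\end{equation}
Then there is a sampled feedback with values in $H_m$ and constant sampling interval $\tau_N$ such that, for every $R>0$,
\[
|u(t)-u_e|+|U(t)|\le C_Re^{-\beta t}|u^0-u_e|\qquad\text{whenever }|u^0-u_e|\le R,\ t\geq0.
\]
The feedback does not depend on $R$. The constant $C_R$ may depend on $N$.
\end{thm}
\begin{proof}
If the sampled state is within $\eta_N$ of $u_e$, use case I of Proposition \ref{step}. Otherwise use Lemma \ref{global} with $T=\tau_N$ and $\varepsilon=\eta_N$. For $|u^0-u_e|\le\eta_N$, iterating \eqref{halve} gives
\[
|u(t)-u_e|+|U(t)|\le8K_N2^{-t/\tau_N}|u^0-u_e|.
\]
For $\eta_N<|u^0-u_e|\le R$, the control and the state are bounded on the first interval in terms of $R$. After that interval the previous case applies.
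\end{proof}

Condition \eqref{nz} is empty when $m\ge N$. Every steady state can thus be globally stabilized by finitely many shells, a statement of the kind proved in \cite{AT}. If $f=f_1e_1+f_2e_2$ with $f_1f_2\ne0$, then \eqref{nz} holds with $m=2$, for every steady state and every $\beta$. Indeed, \eqref{deg} with $m=2$ would give $f=\nu Au_e$ and hence $f_1f_2=0$. So the second alternative of Lemma \ref{dich} applies.

\subsection{Sharpness of the threshold}
Below the threshold, the high shells retain a trace of the initial state which no control on finitely many shells can remove.

\begin{thm}\label{sharp}
Let $f\in H_m$, where $m$ may be arbitrarily large. For $0<\delta\le1$, let $u^0=u_e+\delta\sum_nk_n^{-2}e_n$.
\begin{itemize}
\item[(i)] If $\lambda^2<\Phi$, then $u(T)\ne u_e$ for every $T>0$ and every $U\in L^2(0,T;H_m)$.
\item[(ii)] If $\lambda^2=\Phi$, then for every $R>0$ there is $T_R>0$, independent of $\delta$, such that $u(T)\neq u_e$ whenever $0<T\le T_R$, $U\in L^2(0,T;H_m)$ and $\sup_{[0,T]}|u|\le R$.
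\end{itemize}
Consequently, for $f\in H_m$, the conclusion of Theorem \ref{main} holds if and only if $\lambda^2>\Phi$.
\end{thm}
\begin{proof}
Let $\lambda^2\le\Phi$ and $\sup_{[0,T]}|u|\le R$. For $n>m$,
\begin{equation}\label{duh}
u_n(t)=e^{-d_nt}u_n^0-\int_0^te^{-d_n(t-s)}B(u(s))_n\d s.
\end{equation}
By Lemma \ref{dich}, $|u_n^0|\le Ck_n^{-2}$. Inserting $|B(u)_n|\le CR^2k_n$ into \eqref{duh} gives $|u_n|\le C_Rk_n^{-1}$ for all $n$, the case $n\le m$ being trivial. Then $|B(u)_n|\le C_Rk_n^{-1}$, and a second use of \eqref{duh} gives
\begin{equation}\label{poly}
|u_n(t)|\le Ek_n^{-2},\qquad n\ge1,\quad0\le t\le T.
\end{equation}
The constant $E$ depends on $R$, but not on $T$, $U$ or $\delta$.

Let $n_0\ge m$, to be chosen below, and put
\[
q_n(t)=\min(d_nt,\Phi^{n-n_0}).
\]
Clearly $q_n\le q_{n+1}$. We also have
\begin{equation}\label{subadd}
q_n\le q_{n-1}+q_{n-2}.
\end{equation}
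Indeed, the times $s_n=\Phi^{n-n_0}/d_n$ are nondecreasing in $n$, because $\lambda^2\le\Phi$. So both sides of \eqref{subadd} equal $\Phi^{n-n_0}$ for $t\ge s_n$. On $[0,s_n]$ the left side is linear, the right side is concave, and both vanish at $0$.

We prove by induction on $j\ge1$ that
\begin{equation}\label{ind}
|u_n(t)|\le eEk_n^{-2}\exp\big(-\min(q_n(t),j)\big),\qquad n\geq1,\quad 0\le t\le T.
\end{equation}
If $j=1$ or $n\le n_0$, this follows from \eqref{poly}. Assume \eqref{ind} for some $j$, and let $n>n_0$. We use \eqref{subadd} for the product $u_{n-1}u_{n-2}$, and $q_n\le q_{n+1}$ for the other two products. This gives
\[
|B(u(s))_n|\le C_1E^2k_n^{-3}\exp\big(-\min(q_n(s),j)\big),
\]
where $C_1$ depends only on the model. The function $\min(q_n,j)$ is $d_n$-Lipschitz, so \eqref{duh} yields
\begin{equation}\label{err}
|u_n(t)-e^{-d_nt}u_n^0|\le C_1E^2Tk_n^{-3}\exp\big(-\min(q_n(t),j)\big).
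\end{equation}
Let $n_0$ be the least integer $\ge m$ with $k_{n_0}\ge2C_1E\max(1,T)$. Then both the right side of \eqref{err} and $e^{-d_nt}|u_n^0|$ are at most $\frac e2Ek_n^{-2}\exp(-\min(q_n(t),j+1))$. This closes the induction, and \eqref{err} holds for every $j$.

Let $\kappa_0$ be as in Lemma \ref{dich}, and suppose that
\begin{equation}\label{cond}
d_nT\le\min(\Phi^{-n_0},\kappa_0/2)\,\Phi^n\qquad\text{for all large }n.
\end{equation}
Then $q_n(T)=d_nT$ for large $n$. If $u(T)=u_e$, letting $j\to\infty$ in \eqref{err} gives
\[
\delta k_n^{-2}\le e^{d_nT}|u_{e,n}|+C_1E^2Tk_n^{-3}\le e^{-\kappa_0\Phi^n/2}+C_1E^2Tk_n^{-3},
\]
which is false for large $n$.

If $\lambda^2<\Phi$, then \eqref{cond} holds for all $R$ and $T$. Since every solution is bounded on $[0,T]$, this proves (i). If $\lambda^2=\Phi$ and $T\le1$, then $d_n=\nu k_0^2\Phi^n$ and $n_0$ does not depend on $T$. So \eqref{cond} holds for $T\le T_R$, which proves (ii). In either case \eqref{settle} and \eqref{stable} cannot both hold for small $T$, as we see by taking $R=|u_e|+1$ and $\delta\to0$.
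\end{proof}

\begin{remark}
The other hypotheses are also needed, as the case $f=u_e=0$ shows.

If only the shell $j$ is controlled, the span of $e_j$ and $e_{j+3}$ is invariant. On it $u_{j+3}(t)=e^{-d_{j+3}t}u^0_{j+3}$, so one shell cannot bring every state to rest in finite time. If $c=0$, the same argument applies to $H_m+\mathbb Ce_{m+3}$.

Next, suppose that $|u(t)|\le Ce^{-\beta t}|u^0|$ for $u^0=\delta e_{m+1}$ and all small $\delta$. By \eqref{duh}, $u_{m+1}(t)=\delta e^{-d_{m+1}t}+O(\delta^2)$, which forces $\beta\le d_{m+1}$. Thus \eqref{nz} cannot be dropped from Theorem \ref{expo}, and \eqref{stable} cannot in general be replaced by a linear bound.
\end{remark}

\section{$H^\infty$ stabilization}
We finish with stationary linear feedback, which is the setting of \cite{BD}. In this section $H$ is regarded as a real Hilbert space. Let $\mathcal A=\nu A+B'(u_e)$ and $v=u-u_e$. With a feedback $F\in\mathcal L(H,H_m)$ and a disturbance $w\in L^2(0,\infty;H)$, the system is
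\begin{equation}\label{closed}
v'+\mathcal Av+B(v)=Fv+w,\qquad v(0)=v^0.
\end{equation}
For the linearized system, in which $B(v)$ is omitted, take $v^0=0$ and consider the map $w\mapsto(v,Fv)$ from $L^2(0,\infty;H)$ to $L^2(0,\infty;V\times H)$. We denote the square of its norm by $\gamma_F$.

\begin{thm}\label{robust}
Under the hypotheses of Theorem \ref{expo}, there is $F\in\mathcal L(H,H_m)$ with $\gamma_F<\infty$ and the following property. For every $\gamma>\gamma_F$ there are $\delta,C>0$ such that, if $|v^0|+\|w\|_{L^2(0,\infty;H)}\le\delta$, the solution of \eqref{closed} satisfies
\begin{equation}\label{hinf}
\int_0^\infty\big(\|v\|^2+|Fv|^2\big)\d t\le C|v^0|^2+\gamma\int_0^\infty|w|^2\d t.
\end{equation}
If in addition $w=0$, then
\begin{equation}\label{decay}
\sup_{t\ge0}e^{2\beta t}|v(t)|^2+\int_0^\infty e^{2\beta t}\|v\|^2\d t\le C|v^0|^2.
\end{equation}
\end{thm}
\begin{proof}
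Once Proposition \ref{step} is available, the argument is the usual one; compare \cite{BT,BD}. Constants may now depend on $\beta$ and $N$.

\emph{The linearized system.} By \eqref{Bbounds}, $B'(u_e)$ is bounded on $H$, so $-\mathcal A$ generates a $C_0$-semigroup. We iterate the last assertion of Proposition \ref{step}. For every $v^0$ this gives a control with values in $H_m$ such that the solution of $v'+\mathcal Av=U$ satisfies $|v|+|U|\le8K_N2^{-t/\tau_N}|v^0|$. Since $\beta\tau_N<\log2$, both $e^{\beta t}v$ and $e^{\beta t}U$ belong to $L^2(0,\infty;H)$.

We use the following standard result \cite[Part IV, Chapter 4]{Z}. Let $\mathcal L$ generate a $C_0$-semigroup on a Hilbert space, and let $\mathcal B$ be a bounded control operator. Suppose that for every initial state, the system $x'=\mathcal Lx+\mathcal BU$ has a control with $\int_0^\infty(|x|^2+|U|^2)\d t<\infty$. Then the associated algebraic Riccati equation has a bounded nonnegative solution $\mathcal R$, and $\mathcal L-\mathcal B\mathcal B^*\mathcal R$ generates an exponentially stable semigroup.

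We apply it to $\mathcal L=\beta-\mathcal A$ and the inclusion $\mathcal B:H_m\to H$, and we put $F=-P_m\mathcal R$. For $s\in\{0,\beta\}$, write $v_s(t)=e^{st}v(t)$ and
\[
X_s(t)=\|v_s\|_{C([0,t];H)}+\|v_s\|_{L^2(0,t;V)}.
\]
Let $v'+(\mathcal A-F)v=h$. Duhamel's formula bounds $v_s$ in $L^\infty(0,t;H)\cap L^2(0,t;H)$, and the energy inequality then bounds it in $L^2(0,t;V)$. Thus
\begin{equation}\label{lin}
X_s(t)\le C\big(|v^0|+\|e^{s\,\cdot}h\|_{L^2(0,t;H)}\big),
\end{equation}
with $C$ independent of $t$. In particular $\gamma_F<\infty$.

\emph{The nonlinear system.} The bounded linear term $Fv$ does not affect the proof of Theorem \ref{wp}, so \eqref{closed} is well posed. Take $h=w-B(v)$. By \eqref{Bbounds},
\[
\|e^{s\,\cdot}B(v)\|_{L^2(0,t;H)}\le CX_s(t)^2.
\]
Put $S=|v^0|+\|w\|_{L^2(0,\infty;H)}$. Then \eqref{lin} gives $X_0\le C(S+X_0^2)$. The function $X_0$ is continuous and $X_0(0)=|v^0|$, so $X_0\le2CS$ for all times if $\delta$ is small. If $w=0$, the same argument with $s=\beta$ proves \eqref{decay}.

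Finally, $\|B(v)\|_{L^2(0,\infty;H)}\le C\delta S$. By linearity and the definition of $\gamma_F$,
\[
\|(v,Fv)\|_{L^2(0,\infty;V\times H)}\le C|v^0|+\gamma_F^{1/2}(1+C\delta)\|w\|_{L^2(0,\infty;H)}.
\]
Choose $\delta$ such that $\gamma_F(1+C\delta)^2<\gamma$. Squaring and using Young's inequality gives \eqref{hinf}.
\end{proof}

\end{document}
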